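# On the Optimal Constant in Kernelized Self-Normalized Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the confidence width $B+R\sqrt{2(\gamma_t+1+\ln(1/\delta))}$ of Chowdhury and Gopalan can be reduced, where $\gamma_t$ is the maximum information gain. We prove a new self-normalized inequality, valid for every continuous kernel $k$, in which $\gamma_T$ is replaced by roughly $\gamma_T(k+k^2)-2\gamma_{\sqrt T}(k)$. For every product kernel on $[0,1]^d$ with a log-concave spectral density, this equals $(1-2^{-d}+o(1))\gamma_T$. The class includes the Squared Exponential, sinc and Cauchy kernels. We then construct an adaptive sampling rule that attains the factor $1-2^{-d}$ under Gaussian noise for each kernel in the class. When the kernel is entire, the whole deviation can be placed at one prescribed point. The width can therefore be multiplied by $\sqrt{1-2^{-d}}$ for these kernels, and by nothing smaller. No smaller leading constant than the original one is valid for all kernels.

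## 1. Introduction

Sequential decision making under uncertainty depends on error bars that stay valid when each measurement is chosen after seeing the earlier ones. Their width determines how much an optimistic algorithm explores, and it multiplies the regret bound. It is therefore natural to ask for the shortest valid width.

For linearly parameterized rewards, the standard tool is the self-normalized inequality of Abbasi-Yadkori et al. (2011). It bounds the normalized noise by a log-determinant. Lattimore (2023) showed, in continuous time, that the order of this bound cannot be improved in general.

For rewards in a reproducing kernel Hilbert space (RKHS), Srinivas et al. (2010) used a squared width with leading term $300\gamma_t\ln^3(t/\delta)$. Abbasi-Yadkori (2012) and Chowdhury and Gopalan (2017) obtained $2R^2\gamma_t$, and the latter built IGP-UCB and GP-TS on this width. Vakili et al. (2021) asked whether the dependence on $\gamma_t$ is needed. Hu and Simchi-Levi (2026) showed that it cannot be removed from widths that cover every kernel. These results concern the order of growth and leave open the correct leading term for a given kernel.

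We determine this leading term for a broad class of kernels. Our contributions are as follows.

- We prove a non-asymptotic self-normalized inequality for arbitrary continuous kernels. It shows that a design cannot align with the noise and be maximally informative at once. On a finite domain it recovers the order in the law of the iterated logarithm.
- For product kernels with log-concave spectral density, we show that it improves the usual bound by the factor $1-2^{-d}$.
- We give a sampling rule that attains this factor for every such kernel. The optimal constant thus depends only on the dimension.
- For the entire kernels in the class, we prove the same lower bound for the confidence interval at one fixed point and one fixed time.

## 2. Problem Statement

Let $D\subset\mathbb R^d$ be compact, and let $k$ be a continuous positive semi-definite kernel with $k(x,x)\le1$. Its RKHS is $H$, with norm $\|\cdot\|$ and feature map $\phi$. At round $t$, a point $x_t\in D$ is chosen using the past, and $y_t=f(x_t)+\epsilon_t$ is observed. Here $\|f\|\le B$, and $\epsilon_t$ is $R$-sub-Gaussian given the past and $x_t$.

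Fix $\lambda\in[1,2]$. Chowdhury and Gopalan use $\lambda=1+2/T$. Put
$$V_t=\lambda I+\sum_{s\le t}\phi(x_s)\phi(x_s)^T,\qquad S_t=\sum_{s\le t}\epsilon_s\phi(x_s),\qquad E_t=\|S_t\|^2_{V_t^{-1}}.$$
Thus $\|F\|_{V_t}^2=\lambda\|F\|^2+\sum_{s\le t}F(x_s)^2$. The posterior mean is $\mu_t=V_t^{-1}\sum_{s\le t}y_s\phi(x_s)$. The posterior standard deviation is $\sigma_t=\sqrt\lambda\,\bar\sigma_t$, where
$$\bar\sigma_t(x)=\sup\{F(x):\|F\|_{V_t}\le1\}.$$

**Information gain.** Let $K_t$ be the kernel matrix of $x_1,\dots,x_t$. We write $\gamma_t$ for the maximum of $\frac12\ln\det(I+\lambda^{-1}K_t)$ over $D^t$, with $\gamma_0=0$. We write $\tilde\gamma_t$ for the same quantity for the kernel $\tilde k(x,x')=k(x,x')+k(x,x')^2$.

**The existing bounds.** For any fixed continuous kernel and any $\lambda>0$, with probability at least $1-\delta$,
$$E_t\le R^2\big(\ln\det(I+\lambda^{-1}K_t)+2\ln(1/\delta)\big)\quad\text{for all }t.\tag{1}$$
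This form is due to Abbasi-Yadkori (2012); compare Theorem 1 of Chowdhury and Gopalan (2017). Their Appendix C shows that, always,
$$|\mu_t(x)-f(x)|\le\big(B+\sqrt{E_t/\lambda}\big)\,\sigma_t(x).\tag{2}$$
Their width results from bounding the log-determinant by $2\gamma_t$. We seek the smallest constant that can multiply $\gamma_t$.

**Regularity Assumptions.** Theorem 1 needs no further assumption. In Theorems 2 and 3, $D=[0,1]^d$ and $k$ is a *log-concave product kernel*:
$$k(x,y)=\prod_{i=1}^d\kappa(x^i-y^i),\qquad \kappa(s)=\int e^{i\omega s}\hat\kappa(\omega)\,d\omega,$$
where $\hat\kappa$ is an even log-concave probability density. We call $k$ *entire* if $\ln\hat\kappa(\omega)/|\omega|\to-\infty$. Throughout, $c_d=1-2^{-d}$.

## 3. Algorithms

**Design philosophy.** Suppose that $f=0$. Sampling where the current fit is large exposes its error and shrinks it. Sampling where the fit vanishes lets it absorb fresh noise without being contradicted. A design that makes $E_t$ large should therefore stay near the zeros of the fit. Such a design learns little about products of the fit with other functions, and this loss is what allows a shorter width.

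### 3.1 IGP-UCB with a Shorter Width

For $T\ge1$ and $\eta\in(0,1]$, define
$$\tau(T,\eta)=\left\lfloor\frac{\sqrt{\eta T}}{11\log_2(2T)}\right\rfloor.$$
With $\eta_t=1/\ln(et)$, set $\beta_1=B$ and
$$\beta_{t+1}=B+R\sqrt{\frac{2(1+\eta_t)}{\lambda}\Big(\tilde\gamma_{4t}-2\gamma_{\tau(t,\eta_t)}+\ln\frac{6t^2}{\delta}\Big)}.\tag{3}$$
The algorithm plays a maximizer of $\mu_{t-1}+\beta_t\sigma_{t-1}$, as before.

### 3.2 Zero-Set Sampling

Our lower bound uses the rule below. Its inputs are a cube $Q\subset D$, a closed subspace $H'\subset H$, a function $g_0\perp H'$, and a compact set $Z\subset Q$ on which $g_0$ vanishes. Appendix E specifies them. Let $\phi'$ be the projection of $\phi$ onto $H'$, and let $V'_t=\lambda I+\sum_{s\le t}\phi'(x_s)\phi'(x_s)^T$ act on $H'$.

> **Algorithm 1: Zero-Set Sampling**
>
> **Input:** $Q$, $H'$, $g_0$, $Z$, and times $T_1<T$.
>
> 1. For $t=1,\dots,T_1$, sample a maximizer $x_t$ of $\sigma_{t-1}$ over $Z$.
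> 2. Set $g_{T_1}=g_0+(V'_{T_1})^{-1}\sum_{s\le T_1}y_s\phi'(x_s)$.
> 3. For $t=T_1+1,\dots,T$:
>    - Sample a maximizer $x_t$ of $\sigma_{t-1}$ over $\{x\in Q:g_{t-1}(x)=0\}$. If this set is empty, sample the center of $Q$.
>    - Set $g_t=g_{t-1}+y_t(V'_t)^{-1}\phi'(x_t)$.

Ties are broken lexicographically.

***Discussion.*** Sampling at an estimated root goes back to Robbins and Monro (1951). Lai and Wei (1982) showed that feedback of this kind can make least squares inconsistent. Algorithm 1 tracks a growing number of zero surfaces at once. We place them so that the information lost is, to first order, only what every design must lose.

## 4. Main Results

We start with the inequality for general kernels.

**Theorem 1.** *Let $T\ge1$ and $\eta,\delta\in(0,1]$. For every sampling rule, with probability at least $1-\delta$, simultaneously for all $t\le T$,*
$$E_t\le2(1+\eta)R^2\Big(\tilde\gamma_{4T}-2\gamma_{\tau(T,\eta)}+\ln\frac3\delta\Big).$$

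The bound is useful when $k$ and $k^2$ have nearly the same information gain and that gain grows slowly. The subtracted term then has the same order as the first.

### 4.1 Upper Bound for Log-Concave Product Kernels

**Theorem 2.** *Let $k$ be a log-concave product kernel. For every sampling rule, with probability at least $1-\delta$, for all $t\ge1$ and $x\in D$,*
$$E_t\le(2+o(1))R^2\big(c_d\gamma_t+\ln(1/\delta)\big),\qquad|\mu_t(x)-f(x)|\le\beta_{t+1}\sigma_t(x).$$
*The width (3) satisfies*
$$\beta_{t+1}=B+(1+o(1))R\sqrt{2\big(c_d\gamma_t+\ln(1/\delta)\big)/\lambda}.$$
*The $o(1)$ terms are deterministic and vanish as $t\to\infty$, uniformly in $\delta$ and $\lambda$.*

**Improvement over IGP-UCB.** The regret proof of Chowdhury and Gopalan uses the width only through its validity and its largest value. With (3), the leading term of their regret bound is multiplied by $\sqrt{c_d}$. This factor is about $0.71$, $0.87$ and $0.94$ for $d=1,2,3$.

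### 4.2 A Matching Lower Bound

**Theorem 3.** *Let $k$ be a log-concave product kernel, let $f=0$, and let the noise be independent $\mathcal N(0,R^2)$ with $R>0$.*

*(a) There are sampling rules, one for each horizon $T$, under which*
$$\frac{E_T}{2R^2\gamma_T}\to1-2^{-d}\quad\text{in probability.}$$

*(b) If $k$ is entire, then for every fixed interior point $x^\circ$ of $D$ there are such rules under which*
$$\frac{|\mu_T(x^\circ)-f(x^\circ)|}{R\sqrt{2\gamma_T/\lambda}\;\sigma_T(x^\circ)}\to\sqrt{1-2^{-d}}\quad\text{in probability.}$$

**Optimality of the original constant.** Fix $c<1$ and choose $d$ with $c_d>c$. For the Squared Exponential kernel on $[0,1]^d$ and any fixed $B$ and $\delta$, the width $B+R\sqrt{2(c\gamma_T+1+\ln(1/\delta))}$ with $\lambda=1+2/T$ fails with probability tending to one. The same example rules out a factor $c$ in front of the log-determinant in (1). The leading constants in Theorems 1 and 2 of Chowdhury and Gopalan are thus the best that hold for all kernels.

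***Remark.*** Theorem 3 concerns guarantees for all adaptive sampling rules, which is the scope of those two theorems. It does not assert that IGP-UCB generates such a design itself. Theorems 2 and 3 are asymptotic and their error terms decay slowly, so we claim no gain at practical horizons.

## 5. Overview of Techniques

This section describes the ideas. Complete proofs are in the appendix.

**Proof Sketch for Theorem 1.** Let $u$ be the function of unit $V_t$-norm that is best aligned with the noise. Fix a set $G=\{z_1,\dots,z_m\}$ that is informative at horizon about $\sqrt T$. We make two savings.

1. We may add a penalty of weight about $u(z_j)^{-2}$ at each $z_j$ while barely changing the norm of $u$. This saves about $\ln\det K_G-\sum_j\ln u(z_j)^2$ in (1).
2. Every product $ug$ with $\|g\|\le1$ is small on the design. The design therefore falls short of the maximum information for $\tilde k$ by about $\ln\det K_G+\sum_j\ln(Tu(z_j)^2)$.

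The unknown values $u(z_j)$ cancel in the sum. What remains is $2\ln\det(\sqrt TK_G)\approx4\gamma_{\sqrt T}$.

**Proof Sketch for Theorem 2.** For these kernels, $\tilde\gamma_T\sim\gamma_T$ and $\gamma_{T^a}\sim a^{d+1}\gamma_T$. Taking $a=1/2$ gives the factor $1-2\cdot2^{-(d+1)}$.

**Proof Sketch for Theorem 3.** We choose $g_0$ to oscillate in the first coordinate with amplitude about $T^{-1/4}$. Roughly $\sqrt T$ initial samples stabilize its zeros, which uses a fraction $2^{-(d+1)}$ of the information. After that, each increase of the log-determinant is passed on to $E_t$. The zero set carries all the information except another fraction $2^{-(d+1)}$.

For an entire kernel, the construction fits in an arbitrarily small cube at no first-order cost. On a small cube, all functions that nearly vanish on the zero set are nearly proportional. One point evaluation then captures the whole deviation.

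## 6. Examples

**Squared Exponential Kernel.** The spectral density is Gaussian, so both parts of Theorem 3 apply at every lengthscale. Appendix B gives
$$\gamma_T\sim\frac{(\ln T)^{d+1}}{2(d+1)!\,(\ln\ln T)^d}.$$
On an interval, with $\lambda\to1$, the optimal width is asymptotic to $R\ln T/(2\sqrt{\ln\ln T})$.

**Other Analytic Kernels.** The kernel $\kappa(s)=\sin(s)/s$ is entire, as are those with $\hat\kappa\propto e^{-|\omega|^p}$ for $p>1$. The kernels $1/(1+s^2)$ and $1/\cosh s$ have log-concave spectral densities with exponential tails, so Theorems 2 and 3(a) apply to them.

**Finite Domains.** Suppose that $D$ has $A$ points and a nonsingular kernel matrix. Then $\gamma_t$ and $\tilde\gamma_t$ both equal $\frac A2\ln t+O(1)$. For fixed $\eta$ and $\delta$, Theorem 1 gives $E_T=O(\ln\ln T)$, whereas (1) gives $O(\ln T)$.

**Related work.** The method of mixtures behind (1) is developed in de la Peña et al. (2009). Whitehouse et al. (2023) and Flynn and Reeb (2025) sharpen kernel confidence bounds by tuning the regularization or the shape of the confidence set. Janz (2026) mixes over the regularization scale. Our proof instead ranges over penalties placed at individual points, and it uses products of RKHS functions. The closest lower bounds are those of Lattimore (2023) and Hu and Simchi-Levi (2026), discussed in Section 1. Chen et al. (2026) study when self-normalized bounds can be scale-free. Janz et al. (2026) determine the order of $\gamma_T$ for standard kernels, including the Squared Exponential. We know of no earlier result that identifies the leading constant for an infinite-dimensional kernel in common use.

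## 7. Conclusion

The largest self-normalized deviation that adaptive sampling can produce is $(1-2^{-d}+o(1))\,2R^2\gamma_T$ for every log-concave product kernel. For the entire kernels among them, this also gives the optimal confidence width. The pointwise constant for spectral densities with exponential tails remains open. So does the constant for Matérn kernels, where $\gamma_{\sqrt T}=o(\gamma_T)$ and Theorem 1 gives no first-order gain.

# Appendix

## A. Proof of Theorem 1

Write $\tau=\tau(T,\eta)$ and $\Lambda=\log_2(2T)$, and let $[z]$ be the unit mass at $z$. For a finitely supported measure $\nu$, put
$$\Delta(\nu)=\ln\det\Big(I+\lambda^{-1}\int\phi\phi^Td\nu\Big).$$
Define $\tilde\Delta$ likewise from the feature map $\tilde\phi$ of $\tilde k$. Both are nondecreasing in $\nu$, and $\Delta\le\tilde\Delta$.

**Step 1: a reference set.** Take a design attaining $\gamma_\tau$ and expand its determinant in principal minors:
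$$e^{2\gamma_\tau}=\sum_{m=0}^\tau\lambda^{-m}\sum_{|G|=m}\det K_G.$$
For some $m$, the $m$-th term is at least $2^{-m-1}e^{2\gamma_\tau}$. If $m=0$, then $2\gamma_\tau\le\ln2$ and (1) proves the theorem. Otherwise, since $\binom\tau m\le(e\tau/m)^m$, some $G=\{z_1,\dots,z_m\}$ satisfies
$$\det K_G\ge\tfrac12\Big(\frac{\lambda m}{2e\tau}\Big)^me^{2\gamma_\tau}.\tag{4}$$

**Step 2: a family of regularizers.** Let each of $v_1,\dots,v_m$ range over the powers of two in $[1/T,1]$. There are at most $\Lambda^m$ choices. For each choice, set
$$W=\sum_j\frac{\eta}{mv_j}[z_j].$$
The space $H$ with squared norm $\lambda\|u\|^2+\int u^2dW$ is again an RKHS. Apply (1) to it with regularizer 1, and take a union bound. With probability at least $1-\delta$, for all $t$, all $W$ and all $u\in H$,
$$\langle S_t,u\rangle^2\le R^2\Big(\|u\|_{V_t}^2+\int u^2dW\Big)\Big(\Delta(X+W)-\Delta(W)+2\ln\frac{\Lambda^m}\delta\Big),\tag{5}$$
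where $X=\sum_{s\le t}[x_s]$. We work on this event.

Fix $t\le T$. Choose $u$ with $\|u\|_{V_t}\le1$ and $\langle S_t,u\rangle^2=E_t$. The numbers $u_j=u(z_j)$ lie in $[-1,1]$. Let $v_j$ be the smallest power of two that is at least $\max(u_j^2,1/T)$. Then $\int u^2dW\le\eta$, and
$$e^{\Delta(W)}\ge\det K_G\prod_j\frac{\eta}{\lambda mv_j}.\tag{6}$$

**Step 3: the information left unused.** Let $\tilde V=\lambda I+\int\tilde\phi\tilde\phi^Td(X+W)$. For $g\in H$, the sum and product theorems of Aronszajn (1950) give $\|ug\|_{\tilde k}\le\|u\|\|g\|$. Also $|g|\le\|g\|$ pointwise. Hence
$$\|ug\|^2_{\tilde V}\le\Big(\|u\|^2_{V_t}+\int u^2dW\Big)\|g\|^2\le2\|g\|^2.$$
Let $\Sigma_{ij}=\langle\tilde\phi(z_i),\tilde V^{-1}\tilde\phi(z_j)\rangle$. For every $b\in\mathbb R^m$,
$$b^T\Sigma b=\sup_F\frac{\big(\sum_jb_jF(z_j)\big)^2}{\|F\|_{\tilde V}^2}\ge\sup_g\frac{\big(\sum_jb_ju_jg(z_j)\big)^2}{2\|g\|^2}=\frac12\sum_{i,j}b_iu_ik(z_i,z_j)u_jb_j.$$
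Put $Y=\frac Tm\sum_j[z_j]$. It follows that
$$e^{\tilde\Delta(X+W+Y)-\tilde\Delta(X+W)}=\det\Big(I+\frac Tm\Sigma\Big)\ge\det\Big(I+\sum_j\frac{Tu_j^2}{2m}\phi(z_j)\phi(z_j)^T\Big).$$
Adding $1/(2m)$ to each weight multiplies the last determinant by at most $(1+\frac1{2m})^m\le2$. The new weights are at least $Tv_j/(4m)$.

Rounding up the weights of $X+W+Y$ gives a design of at most $3T+m\le4T$ points. Thus $\tilde\Delta(X+W+Y)\le2\tilde\gamma_{4T}$, and
$$\Delta(X+W)\le2\tilde\gamma_{4T}-\ln\Big(\tfrac12\det K_G\prod_j\frac{Tv_j}{4m}\Big).\tag{7}$$

**Step 4: cancellation.** The $v_j$ cancel between (6) and (7). Using (4),
$$\Delta(X+W)-\Delta(W)+2m\ln\Lambda\le2\tilde\gamma_{4T}-4\gamma_\tau+\ln8-m\ln\frac{\lambda\eta T}{16e^2\tau^2\Lambda^2}.$$
The last logarithm is nonnegative, because $16e^2<121$. Substituting in (5) and using $\ln8\le2\ln3$ completes the proof. ∎

## B. Spectral and Information Theoretic Results

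From now on, $k$ is a log-concave product kernel. Let $\bar k=\prod_i(\kappa+\kappa^2)(x^i-y^i)$. Expanding the product shows that $\bar k-\tilde k$ is positive semi-definite.

The functions in these RKHSs are real analytic, so we identify them with their extensions to the whole space. Fix $r\in(0,1]$. Let $J$ be a closed interval of length $r$, and let $Q$ be a cube of side $r$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the uniform probability measure on $J$ or $Q$.

Let $\rho_1\ge\rho_2\ge\cdots$ be the Mercer eigenvalues of $\kappa$ on $J$. They are also the eigenvalues of the quadratic form $\|F\|_2^2$ on the RKHS $H_\kappa$.

**Lemma 1.** *There is a function $\psi$, regularly varying of index one and with $\liminf\psi(n)/n>0$, such that $\ln(1/\rho_n)\sim\psi(n)$. The same $\psi$ serves for $\kappa+\kappa^2$. If $k$ is entire, $\psi$ does not depend on $r$.*

*Proof.* By convexity, $b=\lim_{\omega\to\infty}-\ln\hat\kappa(\omega)/\omega$ exists in $(0,\infty]$. The spectral density of $\kappa+\kappa^2$ is $\hat\kappa+\hat\kappa*\hat\kappa$.

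Suppose that $b<\infty$. For each $b'<b$ we have $\hat\kappa(\omega)=O(e^{-b'|\omega|})$, and so $\hat\kappa*\hat\kappa(\omega)=O((1+|\omega|)e^{-b'|\omega|})$. The logarithms of both spectral densities are therefore asymptotic to $-b|\omega|$. Widom (1964) proved that, for such a bounded even density, $\ln(1/\rho_n)/n$ has a finite positive limit depending only on $b$ and $r$. This settles the case.

Suppose that $b=\infty$. Constants in the rest of this proof may depend on $r$. Let $a_n=\sup\{\omega:\hat\kappa(\omega)\ge\hat\kappa(0)e^{-n}\}$. By log-concavity, $a_n$ and $n/a_n$ are nondecreasing, and $n/a_n\to\infty$. Moreover,
$$\hat\kappa(\omega)\le\hat\kappa(0)e^{-n|\omega|/a_n}\quad\text{for }|\omega|>a_n.$$
The $2n$-th moments of both spectral densities are therefore at most $(Ca_n)^{2n}$. A function of unit norm in either RKHS thus has $|F^{(n)}|\le(Ca_n)^n$. Apply Taylor's formula on the subspace where the first $n$ Taylor coefficients vanish at a point of $J$. This gives $\rho_{n+1}\le(Ca_n/n)^{2n}$ for both kernels.

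For the converse it suffices to treat $\kappa$. Let $g$ be constant on each of $n+1$ equal pieces of $J$, of length $w=r/(n+1)$. Let $P$ be the polynomial whose coefficients are these constants. For large $n$ and $|\omega|<a_n$, we have $|\hat g(\omega)|\ge\frac w2|P(e^{iw\omega})|$.

Set $\alpha=wa_n$. Lagrange interpolation at $n+1$ equally spaced points of an arc, averaged over their offset, gives
$$\int_{-\alpha}^{\alpha}|P(e^{i\vartheta})|^2d\vartheta\ge(c\alpha)^{2n+1}\sum_jP_j^2.$$
Hence $\int|\hat g|^2\hat\kappa\ge(ca_n/n)^{2n}\|g\|_2^2$ on a space of dimension $n+1$. So $\rho_{n+1}\ge(ca_n/n)^{2n}$.

We may therefore take $\psi(n)=2n\ln(n/a_n)$. The logarithm is slowly varying, since it tends to infinity and grows by at most $\ln x$ when $n$ is multiplied by $x\ge1$. ∎

Put $L=\ln T$, and choose integers $N=N(T)$ with $\psi(N)\sim L$. Define
$$\Gamma=\frac{LN^d}{(d+1)!},\qquad M=(3N)^d.$$
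Then $N\to\infty$, $N=O(L)$ and $ML=O(\Gamma)$. By Lemma 1 and monotonicity,
$$\rho_n=T^{-n/N+o(1)}\quad\text{uniformly for }n\le3N.\tag{8}$$
The eigenvalues of $k$ on $Q$ are $\rho_\alpha=\prod_i\rho_{\alpha_i}$ for $\alpha\in\mathbb N^d$. For fixed $0<b\le a\le1$, a Riemann sum gives
$$\sum_{\alpha:\,\alpha_1\le bN}\ln^+(T^a\rho_\alpha)=\big(a^{d+1}-(a-b)^{d+1}+o(1)\big)\Gamma.\tag{9}$$
The unrestricted sum is $(a^{d+1}+o(1))\Gamma$. The same statements hold for $\bar k$.

**Lemma 2.** *Uniformly over $F$ in the RKHS of $\kappa$ on $J$, or of $k$ or $\bar k$ on $Q$,*
$$\|F\|_{C^2}\le T^{o(1)}\big(\|F\|_2+T^{-2}\|F\|\big).$$

*Proof.* All spectral moments are finite, so every Sobolev norm on $J$ or $Q$ is $O(\|F\|)$. By Sobolev embedding and interpolation, $\|F\|_{C^2}\le C_\vartheta\|F\|_2^{1-\vartheta}\|F\|^\vartheta$ for every $\vartheta\in(0,1)$. Now use $x^{1-\vartheta}y^\vartheta\le T^{2\vartheta}(x+T^{-2}y)$, and let $\vartheta\to0$ slowly. ∎

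**Lemma 3.** *Let $t=T^{a+o(1)}$ with $0<a\le1$. For both $k$ and $\bar k$, the maximum of $\ln\det(I+\lambda^{-1}K_t)$ over $Q^t$ is $(a^{d+1}+o(1))\Gamma$. For large $T$, every design in $Q^t$ also satisfies $\operatorname{tr}(I-\lambda V_t^{-1})\le M+1$.*

*Proof.* Let $\rho_{(j)}$ be the $j$-th largest of the $\rho_\alpha$. By Lemma 2, the $j$-th eigenvalue of $V_t-\lambda I$ is at most $T^{a+o(1)}(\rho_{(j)}+T^{-4})$. For $j>M$, (8) gives $\rho_{(j)}\le T^{-3+o(1)}$.

At most $t$ eigenvalues are nonzero, so those beyond the first $M$ sum to $o(1)$. This proves the trace bound. The first $M$ eigenvalues contribute at most $\sum_\alpha\ln^+(T^a\rho_\alpha)+o(ML)$ to the log-determinant, which proves the upper bound.

For the lower bound, let $m\le M$ be the number of $\alpha$ with $T^a\rho_\alpha>1$. Let $G$ consist of $m$ independent uniform points of $Q$. By Andréief's identity, $\mathbb E\det K_G$ is $m!$ times the $m$-th elementary symmetric function of the eigenvalues. Some $G$ therefore has $\det K_G\ge\prod_{j\le m}\rho_{(j)}$. Sampling each of its points $\lfloor t/m\rfloor$ times gives the result. ∎

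## C. Proof of Theorem 2

Apply Theorem 1 at every horizon $t$, with $\eta=\eta_t$ and confidence $\delta/(2t^2)$. A union bound and (2) show that the width (3) is valid.

Take $Q=D$ in Lemma 3. Since $\tilde k$ lies between $k$ and $\bar k$, and $\tau(T,\eta_T)=T^{1/2+o(1)}$,
$$2\gamma_T\sim2\tilde\gamma_{4T}\sim\Gamma,\qquad2\gamma_{\tau(T,\eta_T)}\sim2^{-(d+1)}\Gamma.$$
Also $\ln T=o(\Gamma)$. Hence $\tilde\gamma_{4T}-2\gamma_{\tau(T,\eta_T)}+\ln(6T^2)\sim c_d\gamma_T$, which gives the remaining claims. ∎

## D. Zeros of Functions in One Variable

In this section $\phi$ is the feature map of $\kappa$. From here on, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $d$. The $o(1)$ terms may also depend on $r$ and on a fixed $\xi\in(0,1/10)$.

For a tuple $A$ of distinct reals, let $P_A$ be the projection onto the span of $\{\phi(a):a\in A\}$. For $x\notin A$, let $e_A(x)$ be the unit vector along $(I-P_A)\phi(x)$. It is well defined because $\kappa$ has a spectral density and is thus strictly positive definite.

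**Lemma 4.** *(a) If $F\in H_\kappa$ and $F(a)=0$, then $\|F/(\cdot-a)\|\le C\|F\|$.*

*(b) For tuples $A,A'$ of equal length,*
$$\min_\pm\|e_A(x)\pm e_{A'}(x')\|\le C\big(|x-x'|+\|A-A'\|_1\big).$$

*Proof.* (a) By translation, take $a=0$. Write $F(x)=\int e^{i\omega x}g(\omega)\,d\omega$, so that $\|F\|^2=\int|g|^2/\hat\kappa$ and $\int g=0$. Let $G(\omega)=\int_{-\infty}^\omega g$.

Every log-concave density on the line satisfies a Poincaré inequality $\operatorname{Var}_{\hat\kappa}\varphi\le C\int|\varphi'|^2\hat\kappa$ (Bobkov, 1999). For smooth $\varphi$ with compactly supported derivative, this gives
$$\Big|\int G\varphi'\Big|=\Big|\int g\,(\varphi-\mathbb E_{\hat\kappa}\varphi)\Big|\le C\|F\|\Big(\int|\varphi'|^2\hat\kappa\Big)^{1/2}.$$
By duality, $\int|G|^2/\hat\kappa\le C^2\|F\|^2$. Integration by parts gives $F(x)/x=-i\int e^{i\omega x}G(\omega)\,d\omega$, as required.

(b) Suppose first that $A'$ is obtained from $A$ by changing one entry $a$ to $a'$. If $F$ vanishes on $A$, then $F+(a-a')F/(\cdot-a)$ vanishes on $A'$. By (a), $\|P_{A'}(I-P_A)\|\le C|a-a'|$. The same holds with $A$ and $A'$ exchanged, so $\|P_A-P_{A'}\|\le2C|a-a'|$.

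Changing one entry at a time gives $\|P_A-P_{A'}\|\le2C\|A-A'\|_1$ for tuples with no common entry. Continuity extends this to all tuples. Finally, $e_A(x)e_A(x)^T=P_{(A,x)}-P_A$, and unit vectors satisfy $\min_\pm\|v\pm v'\|\le\sqrt2\,\|vv^T-v'v'^T\|$. ∎

**Lemma 5.** *Let $n=\lceil N/2\rceil$ and $h=T^{-\xi}$. For large $T$ there is a tuple $z=(z_1,\dots,z_n)$ whose cells $J_i=[z_i-h,z_i+h]$ are disjoint and lie in $J$. It can be chosen so that, with $U=\operatorname{span}\{\phi(z_i)\}$ and $e_*=e_z(z_1+h)$, the following hold.*

*(a) For all $p\in U$ and all $\zeta\in\prod_iJ_i$, we have $\|p\|_\infty+T^{-1/4}\|p\|\le T^{o(1)}\max_i|p(\zeta_i)|$.*

*(b) For all $F\in U^\perp$, we have $\|F\|_\infty\le T^{-1/4+o(1)}\|F\|$.*

*(c) Some $q\in U^\perp$ with $\|q-e_*\|\le1/2$ has opposite signs at the two ends of every cell, and $|q|\ge T^{-1/4-\xi-o(1)}$ at these ends.*

*Proof.* We use Fekete points. Let $J^-$ be $J$ shortened by $h$ at each end. Choose $z_0,\dots,z_n\in J^-$ to maximize $\det[\kappa(z_i-z_j)]$. Let $\pi_0,\dots,\pi_n$ be the basis of $U_0=\operatorname{span}\{\phi(z_0),\dots,\phi(z_n)\}$ with $\pi_i(z_j)=\mathbf 1\{i=j\}$. Label the points so that $\ell=\|\pi_0\|$ is the largest of the norms $\|\pi_i\|$.

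The distance from $\phi(z_i)$ to the span of the other $\phi(z_j)$ is $1/\|\pi_i\|$. By maximality, no $\phi(x)$ with $x\in J^-$ is farther from that span. A function $F$ vanishing at all $z_j$ with $j\ne i$ therefore has $|F|\le\|F\|/\|\pi_i\|$ on $J^-$.

By the mean value theorem and Lemma 2, every $F$ satisfies $\|F\|_\infty\le2\sup_{J^-}|F|+T^{-2}\|F\|$. Hence
$$\|F\|_\infty\le(2/\ell+T^{-2})\|F\|\quad\text{for }F\in U^\perp.\tag{10}$$
The min–max principle gives $\sqrt{\rho_{n+1}}\le2/\ell+T^{-2}$. By (8), $\ell\le T^{1/4+o(1)}$. In particular, $\|\pi_i\|_\infty\le3$ for every $i$.

For $F\in U_0$, we have $\|F\|\le(n+1)\ell\|F\|_\infty$. By Lemma 2, $\|F\|\le T^{o(1)}\ell\|F\|_2$. The min–max principle now gives $\sqrt{\rho_{n+1}}\ge T^{-o(1)}/\ell$. Thus $\ell=T^{1/4+o(1)}$, and (10) proves (b).

Each $\pi_i$ has Lipschitz constant $T^{o(1)}$ on $J$. The points are therefore at least $T^{-o(1)}$ apart, and the cells are disjoint.

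For (a), let $m=\max_{i\ge1}|p(z_i)|$ and $p_1=\sum_{i\ge1}p(z_i)\pi_i$. Then $p$ is the projection of $p_1$ onto $U$, so $\|p\|$ and $\|p-p_1\|$ are at most $n\ell m$. By (10), $\|p\|_\infty\le6nm$. Lemma 2 gives $|p(\zeta_i)-p(z_i)|\le hT^{o(1)}m\le m/2$. Hence $m\le2\max_i|p(\zeta_i)|$, which proves (a).

For (c), consider $\pi_i(x)(x-z_i)/(x-z_0)$ for $i\ge1$. This function lies in $U^\perp$ and has norm at most $C\ell$ by Lemma 4(a). Its derivative at $z_i$ has modulus at least 1. So the functional $F\mapsto F'(z_i)$ has norm at least $1/(C\ell)$ on $U^\perp$. Let $w_i\in U^\perp$ be its normalized representer.

Take $q=e_*+\sum_it_iw_i$, with the $t_i$ independent and uniform on $[-\frac1{2n},\frac1{2n}]$. Conditioning on the other coefficients shows that $\mathbb P(|\langle q,w_i\rangle|\le\frac1{4n^2})\le\frac1{2n}$. Some choice therefore has $|q'(z_i)|\ge T^{-1/4-o(1)}$ for every $i$. By (b) and Lemma 2, $\|q''\|_\infty\le T^{-1/4+o(1)}$. Taylor's formula at $z_i$ gives (c). ∎

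## E. Analysis of Zero-Set Sampling (Theorem 3)

By scaling, assume $R=1$. Since $f=0$, we have $y_t=\epsilon_t$. Write $x=(x^1,x')$ and $Q=J\times Q'$. Then $H=H_\kappa\otimes H_\perp$, where $H_\perp$ is the RKHS of the other coordinates, or $\mathbb R$ if $d=1$.

For part (a), take $Q=D$. For part (b), take $r=\xi$ and translate $Q$ so that $x^\circ$ lies in $Q$ and has first coordinate $z_1+h$. Then $Q\subset D$ if $\xi$ is small. By Lemmas 1 and 3, $\Gamma\sim2\gamma_T$ in both cases.

Fix $\omega_0\in(0,1]$ with $\hat\kappa(\omega_0)>0$. The function $\chi(s)=2\sin(\omega_0s)/(\omega_0s)$ lies in $H_\kappa$ and is at least 1 on $[0,1]$. Run Algorithm 1 with
$$H'=U\otimes H_\perp,\qquad Z=\{z_1,\dots,z_n\}\times Q',\qquad T_1=\lceil T^{1/2+3\xi}\rceil,$$
$$g_0(x)=\sqrt{\xi\Gamma}\;q(x^1)\prod_{i\ge2}\chi(x^i).$$
Note that $\|g_0\|^2\le C\xi\Gamma$. Put $T_2=\lceil T^{1-\xi}\rceil$.

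### E.1 A high-probability event

After time $T_1$, the process $g_t$ is a martingale with increments in $H'$. The Sherman–Morrison formula gives
$$(V'_t)^{-1}\phi'(x_t)\phi'(x_t)^T(V'_t)^{-1}\preceq(V'_{t-1})^{-1}-(V'_t)^{-1}.$$
Fix $t_0\in\{T_1,T_2\}$. The conditional second moments of the increments after $t_0$, in the $V_{t_0}$-norm, therefore sum to at most
$$\operatorname{tr}\big(I-V'_{t_0}(V'_T)^{-1}\big)\le\operatorname{tr}\big(I-\lambda(V'_T)^{-1}\big)\le M+1.$$
The last step uses Lemma 3 and the fact that $V'_T$ is a compression of $V_T$. The first stage is deterministic, so $\mathbb E\|g_{T_1}-g_0\|^2_{V_{T_1}}\le M+1$ as well.

Let $b_t=\|\phi'(x_t)\|^2_{(V'_t)^{-1}}$ and $\Delta'_t=\ln\det(V'_t/\lambda)$. Then $b_t=1-e^{-(\Delta'_t-\Delta'_{t-1})}$. Thus $b_t\in[0,1]$ is predictable and $\sum_tb_t\le2\Gamma$ for large $T$. The martingale $\sum_t(\epsilon_t^2-1)b_t$ has variance at most $4\Gamma$.

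By Doob's inequality, the following hold with probability tending to one:
$$\max_{T_1\le t\le T}\|g_t-g_0\|^2_{V_{T_1}}\le M\sqrt L,\qquad\|g_T-g_{T_2}\|^2_{V_{T_2}}\le M\sqrt L,\tag{11}$$
$$\max_{T_1\le t\le T}\Big|\sum_{T_1<s\le t}(\epsilon_s^2-1)b_s\Big|\le\Gamma^{3/4}.\tag{12}$$
Here $M\sqrt L=o(\Gamma)$. By Theorem 1 with $\delta=1/T$ and Appendix C, we may also assume that
$$E_t\le(c_d+o(1))\Gamma\quad\text{for all }t\le T.\tag{13}$$
We work on this event, with $T$ large.

### E.2 The zeros persist and are informative

Since $\bar\sigma_{t-1}\le1$, the determinant lemma gives
$$\sum_{t\le T}\bar\sigma_{t-1}(x_t)^2\le2\ln\det(V_T/\lambda)\le C\Gamma.\tag{14}$$
Posterior variances decrease with time, so $\bar\sigma_{T_1}^2\le C\Gamma/T_1$ on $Z$. Applying Lemma 5(a) to each slice $u(\cdot,x')$ gives
$$\|u\|_\infty\le T^{-1/4-3\xi/2+o(1)}\|u\|_{V_{T_1}}\quad\text{for }u\in H'.\tag{15}$$
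In particular, $b_t=o(1)$ uniformly for $t>T_1$.

By (11), (15) and Lemma 5(c), we have $|g_t-g_0|\le|g_0|/2$ at every point $(z_i\pm h,x')$, for all $T_1\le t\le T$. Hence $g_t(\cdot,x')$ has a zero in every cell, for every $x'\in Q'$. The algorithm therefore always samples a zero.

Let $t\in\{T_2,T\}$. By (14), some round $s\in(t/2,t]$ has $\bar\sigma_{s-1}(x_s)^2\le C\Gamma/t$. The point $x_s$ has the largest variance among the zeros of $g_{s-1}$. For every $x'\in Q'$ there is thus a tuple $\zeta\in\prod_iJ_i$ with
$$\bar\sigma_t(\zeta_i,x')^2\le C\Gamma/t\quad\text{for all }i.\tag{16}$$
With Lemma 5(a), this gives $\|u\|^2_{V_{T_2}}\ge T^{1-\xi-o(1)}\|u\|_2^2$ for $u\in H'$.

Let $\rho_i^U$ be the eigenvalues of $\|\cdot\|_2^2$ on $U$. Lemma 5(b) and Weyl's inequality for singular values give
$$\sqrt{\rho_i^U}\ge\sqrt{\rho_i}-T^{-1/4+o(1)}.$$
Hence $\rho_i^U\ge\rho_i/4$ for $i\le(\frac12-\xi)N$. The eigenvalues of $\|\cdot\|_2^2$ on $H'$ are $\rho^U_{\alpha_1}\prod_{i\ge2}\rho_{\alpha_i}$. By (9) and Lemma 3,
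$$\Delta'_{T_2}\ge\big((1-\xi)^{d+1}-2^{-(d+1)}-o(1)\big)\Gamma,\qquad\Delta'_{T_1}\le\big((\tfrac12+3\xi)^{d+1}+o(1)\big)\Gamma.$$
Since $b_s=(1-o(1))(\Delta'_s-\Delta'_{s-1})$ for $s>T_1$, we conclude that
$$\sum_{T_1<s\le T_2}b_s\ge(c_d-C\xi)\Gamma.\tag{17}$$

### E.3 Proof of part (a)

Define $\Phi_t(F)=2\langle S_t,F\rangle-\|F\|^2_{V_t}$. Since $f=0$,
$$\Phi_t(F)=E_t-\|F-\mu_t\|^2_{V_t},\qquad\|\mu_t\|_{V_t}^2=E_t.\tag{18}$$
We show by induction that $g_t$ maximizes $\Phi_t$ over $g_0+H'$.

The function $g_0$ vanishes on $Z$ and is orthogonal to $H'$. So $\Phi_{T_1}(g_0+u)=\Phi_{T_1}(u)-\lambda\|g_0\|^2$ for $u\in H'$. This proves the claim at time $T_1$, and shows that $\Phi_{T_1}(g_{T_1})\ge-C\xi\Gamma$.

For $t>T_1$, the induction hypothesis and $g_{t-1}(x_t)=0$ give
$$\Phi_t(g_{t-1}+u)=\Phi_{t-1}(g_{t-1})+2\epsilon_tu(x_t)-\|u\|^2_{V_t}\quad\text{for }u\in H'.$$
The maximizer is $u=\epsilon_t(V'_t)^{-1}\phi'(x_t)$, which proves the claim. It also shows that $\Phi_t(g_t)=\Phi_{t-1}(g_{t-1})+\epsilon_t^2b_t$.

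By (12) and (17),
$$E_t\ge\Phi_t(g_t)\ge(c_d-C\xi)\Gamma\quad\text{for }t\in\{T_2,T\}.\tag{19}$$
This holds with probability tending to one for every fixed $\xi$. Letting $\xi\to0$ sufficiently slowly and using (13) proves (a). ∎

### E.4 Proof of part (b)

Now $r=\xi$. By (13), (18) and (19), for $t\in\{T_2,T\}$,
$$\|g_t-\mu_t\|_{V_t}\le C\sqrt{\xi\Gamma},\qquad\|g_t\|_{V_t}=\big(1+O(\sqrt\xi)\big)\sqrt{c_d\Gamma}.\tag{20}$$
Let $\hat g=g_T/\|g_T\|_{V_T}$, and define the seminorm $|F|_*^2=\sum_{s\le T_2}F(x_s)^2$. We have
$$|g_T|_*\ge\|g_{T_2}\|_{V_{T_2}}-\sqrt\lambda\,\|g_{T_2}\|-\|g_T-g_{T_2}\|_{V_{T_2}}.$$
By (11), the last two terms are $O(\sqrt{\xi\Gamma})$. Hence
$$|\hat g|_*\ge1-O(\sqrt\xi).\tag{21}$$

Define $\theta(F)=\langle F(\cdot,x^{\circ\prime}),e_*\rangle$, where $x^{\circ\prime}$ denotes the last $d-1$ coordinates of $x^\circ$. We claim that there is a function $\Psi$ on $Q$ such that, uniformly over $x\in Q$ and $\|F\|_{V_T}\le1$,
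$$F(x)=\Psi(x)\big(\theta(F)+O(\xi)\big)+O(T^{-1/2+o(1)}).\tag{22}$$

To see this, fix $x'$ and take $\zeta$ from (16) with $t=T$. By Lemma 5(a), a unique $p\in U$ agrees with $F(\cdot,x')$ on $\zeta$. It satisfies $\|p\|_\infty\le T^{-1/2+o(1)}$ and $\|p\|=o(1)$. The remainder $F_0=F(\cdot,x')-p$ vanishes on $\zeta$ and has norm at most 2.

If $x^1\in\zeta$, set $\Psi(x)=0$. Otherwise $F_0(x^1)=\Psi(x)\langle F_0,\pm e_\zeta(x^1)\rangle$, where $\Psi(x)$ does not depend on $F$. By Lemma 4(b), the sign can be chosen so that $\pm e_\zeta(x^1)$ lies within $C(r+nh)=O(\xi)$ of $e_*$.

Since $e_*\perp U$, we have $\langle F_0,e_*\rangle=\langle F(\cdot,x'),e_*\rangle$. The feature map of $H_\perp$ is Lipschitz, so this equals $\theta(F)+O(\xi)$. This proves (22).

The functional $\theta$ vanishes on $H'$, so $\theta(g_T)=\theta(g_0)\ge\frac12\sqrt{\xi\Gamma}$. By (20), $\theta(\hat g)\ge\sqrt\xi/4$ for small $\xi$. The $O(\xi)$ term in (22) is therefore $O(\sqrt\xi)\,\theta(\hat g)$.

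Since $\sqrt{T_2}\,T^{-1/2+o(1)}=o(1)$, formula (22) gives
$$|F|_*=|\Psi|_*\big(|\theta(F)|+O(\xi)\big)+o(1).$$
Taking $F=\hat g$ and using (21) gives $|\Psi|_*\,\theta(\hat g)\ge1-O(\sqrt\xi)$. Every $F$ with $\|F\|_{V_T}\le1$ has $|F|_*\le1$, and therefore
$$|\theta(F)|\le\big(1+O(\sqrt\xi)\big)\theta(\hat g).$$

Apply (22) at $x^\circ$ to both $F$ and $\hat g$, and take the supremum over $F$:
$$\bar\sigma_T(x^\circ)\le\big(1+O(\sqrt\xi)\big)|\hat g(x^\circ)|+T^{-1/2+o(1)}.$$
The first coordinate of $x^\circ$ is the end of a cell. Section E.2 thus gives $|\hat g(x^\circ)|\ge T^{-1/4-\xi-o(1)}$, so the additive term is negligible. By (20),
$$\frac{|\mu_T(x^\circ)|}{\bar\sigma_T(x^\circ)}\ge\frac{|g_T(x^\circ)|}{\bar\sigma_T(x^\circ)}-\|g_T-\mu_T\|_{V_T}\ge\big(1-O(\sqrt\xi)\big)\sqrt{c_d\Gamma}.$$
The same ratio is at most $\sqrt{E_T}$, which (13) bounds. Recall that $\Gamma\sim2\gamma_T$ and $\sigma_T=\sqrt\lambda\,\bar\sigma_T$. Letting $\xi\to0$ sufficiently slowly proves (b). ∎
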